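\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\res}{\operatorname{res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp acceleration criterion for multi-step inertia]{A Sharp Acceleration Criterion for Multi-Step Inertial Methods for Variational Inequalities in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much Tseng's extragradient method can be accelerated by inertia with fixed coefficients. Let $\Lambda$ be nondecreasing. There is a stable choice of coefficients that solves every monotone Lipschitz variational inequality to accuracy $1/n$ in $O(\Lambda(n))$ iterations if and only if $\sum_n1/\Lambda(n)<\infty$. Thus $n\ln^{1+\delta}n$ iterations can be achieved for each $\delta>0$, but $n\ln n$ cannot. With only $m$ inertial terms, the best asymptotic complexity is of order $n^2/m$. The acceleration extends beyond monotone problems. Under the hypotheses used for the two-step inertial method with a quasimonotone operator, one explicit coefficient sequence gives weak convergence and reaches residual $\eps$ in $O(\eps^{-1}\ln^8(1/\eps))$ iterations, whereas every stable two-step choice needs order $\eps^{-2}$ in the worst case. No constant of the problem has to be known.
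\end{abstract}

\maketitle

\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A:H\to H$ is $L$-Lipschitz. The variational inequality problem (VIP) is to
\begin{equation}\label{vip}
\text{find }x^*\in C\text{ such that }\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.
\end{equation}
We write $S$ for its solution set and $N_C$ for the normal cone of $C$. The accuracy of a point $y\in C$ is measured by the residual $\res(y)=\operatorname{dist}(0,Ay+N_C(y))$, which vanishes exactly on $S$.

Tseng's variant \cite{Tseng} of the extragradient method of Korpelevich \cite{Kor} is
\[
y_k=P_C(x_k-\lambda Ax_k),\qquad x_{k+1}=y_k-\lambda(Ay_k-Ax_k).
\]
Methods of this type reach residual $\eps$ in $O(\eps^{-2})$ iterations, for monotone operators and more generally whenever the dual problem is solvable; see Dang and Lan \cite{DL}.

Following Polyak \cite{Pol64} and Alvarez and Attouch \cite{AA}, one often tries to speed up such a method by applying it at the extrapolated point $x_k+\alpha(x_k-x_{k-1})$. Poon and Liang \cite{PL} showed that this can fail when the trajectory spirals. Polyak \cite{Pol87} had suggested using more than two past iterates, and multi-step schemes were later analysed in \cite{LFP,CG,IS}, among others. Recently, Peng, Luo and Adamu \cite{PLA} studied
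\begin{equation}\label{two}
\begin{cases}
w_k=x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\\
y_k=P_C(w_k-\lambda_kAw_k),\\
x_{k+1}=y_k-\lambda_k(Ay_k-Aw_k),
\end{cases}
\end{equation}
with fixed $\beta\le0\le\alpha$ and a step size that combines an Armijo test with the nonincreasing rule of Liu and Yang \cite{LY}. They obtained weak convergence for quasimonotone operators without zeros in $C$.

\begin{remark}
The second inertial term in \eqref{two} is there to accelerate the method, but \cite{PLA} proves no rate. One would like to know what two terms gain, what $m$ terms gain, and what is possible when the number of terms is unrestricted.
\end{remark}

Two known results frame this question. Golowich, Pattathil and Daskalakis \cite{GPD} proved a last-iterate lower bound of order $k^{-1/2}$ for a class of stationary linear methods with finite memory. On the other hand, Halpern's anchoring \cite{Hal}, whose coefficients change with $k$, achieves the optimal order $1/k$ for nonexpansive maps \cite{SS,Lie} and for monotone problems \cite{Dia,YR,COZ}. Schemes with unbounded memory go back to Mann \cite{Mann}, and Combettes and Glaudin \cite{CG} gave a general convergence theory for them. We know of no accelerated rate for such a scheme with fixed coefficients, and of no published dimension-free bound better than $O(\eps^{-2})$ under the hypotheses of \cite{PLA}.

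We replace the first line of \eqref{two} by
\[
w_k=x_k+\sum_{j\ge1}\alpha_j(x_{k+1-j}-x_{k-j}),
\]
where $\alpha=(\alpha_j)$ is an arbitrary real sequence independent of $k$. Let $T_\alpha(n)$ be the worst-case number of iterations needed for relative accuracy $1/n$ on monotone problems. Call $\alpha$ stable if the iterates are always bounded. The contributions are the following.

\begin{itemize}
\item Every stable sequence satisfies
\[
\sum_{n\ge1}\frac1{T_\alpha(n)}\le K,
\]
with $K$ independent of $\alpha$. Conversely, for every nondecreasing $\Lambda$ with $\sum1/\Lambda(n)<\infty$, some summable sequence of negative coefficients has $T_\alpha=O(\Lambda)$ (Theorem \ref{main}). The criterion has the same form as Kraft's inequality for prefix codes. It shows that fixed inertia comes within a factor $\ln^{1+\delta}n$ of anchoring, and never within a factor $\ln n$.
\item With $m$ inertial terms, the best possible asymptotic speed-up is of order exactly $m$ (Theorem \ref{depth}).
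\item Under the quasimonotone hypotheses of \cite{PLA}, the coefficients $\alpha_j=-1/((j+8)\ln^2(j+8))$ give weak convergence and complexity $O(\eps^{-1}\ln^8(1/\eps))$ (Theorem \ref{quasi}).
\end{itemize}

\section{Preliminaries}

This section collects the notions and tools used later.

\begin{definition}
The operator $A$ is
\begin{itemize}
\item[(i)] \emph{monotone} if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;
\item[(ii)] \emph{quasimonotone} if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.
\end{itemize}
For $\kappa\ge0$, we call a set-valued operator $M$ \emph{$\kappa$-almost monotone} if
\[
\langle v-v',z-z'\rangle\ge-\kappa\|v'\|\,\|z-z'\|^2\qquad\text{whenever }v\in Mz,\ v'\in Mz'.
\]
\end{definition}

The last property passes to every positive multiple of $M$, with the same $\kappa$. The dual solution set is
\[
S_D=\{x^*\in C:\langle Az,z-x^*\rangle\ge0\ \ \forall z\in C\}.
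\]
By Minty's lemma, $S_D\subset S$, with equality if $A$ is monotone.

The first lemma is a quantitative form of a standard perturbation argument for quasimonotone maps; compare \cite{CF,AH}.

\begin{lemma}\label{almost}
Let $A$ be quasimonotone, let $\|Ax\|\ge g>0$ on $C$, and put $\kappa=3L/g$. For $y,z\in C$,
\begin{equation}\label{ratio}
\langle Az,y-z\rangle>0\quad\Longrightarrow\quad\langle Ay,y-z\rangle\ge\frac{\langle Az,y-z\rangle}{1+\kappa\|y-z\|}.
\end{equation}
Moreover, $A+N_C$ is $\kappa$-almost monotone.
\end{lemma}

\begin{proof}
Put $d=\|y-z\|$, $P=\langle Az,y-z\rangle$ and $Q=\langle Ay,y-z\rangle$. Suppose $0<t<P/(\|Ay\|+3Ld)$. Since $\|Az\|\le\|Ay\|+Ld$, we have $t<d$. The point $z'=z+tAy/\|Ay\|$ satisfies
\[
\langle Az',y-z'\rangle\ge P-t\|Az\|-Lt(d+t)\ge P-t(\|Ay\|+3Ld)>0.
\]
Hence $\langle Ay,y-z'\rangle\ge0$, that is, $Q\ge t\|Ay\|$. Taking the supremum over $t$ gives \eqref{ratio}.

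Exchanging $y$ and $z$ shows that $Q<0$ implies $Q\ge(1+\kappa d)P$. So in all cases $Q\ge f(P)$, where $f(t)=\min\{t/(1+\kappa d),(1+\kappa d)t\}$. This function is increasing, and $f(t)\ge t-\kappa d|t|$. For $v\in(A+N_C)y$ and $v'\in(A+N_C)z$ we get
\[
\langle v,y-z\rangle\ge Q\ge f(P)\ge f(\langle v',y-z\rangle)\ge\langle v',y-z\rangle-\kappa\|v'\|d^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{resolvent}
Let $\lambda>0$ and let $M=\lambda(A+N_C)$ be $\kappa$-almost monotone. Let $v'\in Mz'$, $w\in H$ and $\Delta=\|w-z'-v'\|$. If $\kappa(\|v'\|+7\Delta)\le1/2$, then there are $z$ and $v\in Mz$ with
\[
z+v=w,\qquad\|z-z'\|\le\frac{\Delta}{1-\kappa\|v'\|}.
\]
\end{lemma}

\begin{proof}
For $t>0$ and any two points $(z,v)$, $(\tilde z,\tilde v)$ of the graph of $M$, almost monotonicity gives
\begin{equation}\label{inj}
(1-t\kappa\|\tilde v\|)\|z-\tilde z\|\le\|(z+tv)-(\tilde z+t\tilde v)\|.
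\end{equation}
The case $t=1$ is the claimed estimate, so only existence remains.

Fix $t\in(0,1)$ with $t\lambda L<1$. The inclusion $b\in z+tMz$ means $z=P_C(b-t\lambda Az)$, and the contraction principle solves it for every $b$. Starting from $(z^0,v^0)=(z',v')$, define points of the graph by
\[
z^{i+1}+tv^{i+1}=(1-t)z^i+tw.
\]
If $\kappa\|v^j\|\le1/2$ for all $j\le i$, then \eqref{inj} gives $\|z^{j+1}-z^j\|\le2t\Delta(1-t/2)^j$ for these $j$. Hence $\|z^i-z'\|\le4\Delta$, and $v^{i+1}=w-z^i-(z^{i+1}-z^i)/t$ has norm at most $\|v'\|+7\Delta$. By induction these bounds hold for all $i$. Thus $z^i$ converges to some $z$, and $v^i\to w-z$. The graph of $M$ is closed, so $w-z\in Mz$.
\end{proof}

\begin{lemma}[Opial \cite{Op}]\label{opial}
Let $\emptyset\ne\Omega\subset H$. If $\|x_k-x\|$ converges for each $x\in\Omega$ and all weak cluster points of $\{x_k\}$ lie in $\Omega$, then $\{x_k\}$ converges weakly to a point of $\Omega$.
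\end{lemma}

\begin{lemma}\label{harm}
Let $f$ be analytic on $\{\re s>0\}$ and real on $(0,\infty)$, with $\re f\ge0$.
\begin{itemize}
\item[(a)] For $\sigma,\sigma'>0$ we have $f(\sigma')\le\max\{\sigma/\sigma',\sigma'/\sigma\}f(\sigma)$.
\item[(b)] There is an absolute constant $K$ such that, for $0<s_0\le\sigma/2$,
\[
\frac1\sigma\int_{|\omega|\le\pi\sigma}\min\{1,|f(s_0+\ii\omega)|\}\,d\omega\le K\sqrt{f(\sigma)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Harnack's inequality. For (b), note that
\[
\min\{1,|f|\}^2\le4\Big|\frac f{1+f}\Big|^2\le4\re\frac f{1+f}.
\]
The right side is bounded and harmonic, and its value at $\sigma$ is at most $4f(\sigma)$. The Poisson kernel of $\{\re s>s_0\}$ at $\sigma$ is at least an absolute multiple of $1/\sigma$ on $|\omega|\le\pi\sigma$. The Poisson formula and the Cauchy--Schwarz inequality give the claim.
\end{proof}

\section{The proposed algorithm}

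For a real sequence $\alpha=(\alpha_j)_{j\ge1}$, write
\[
a_0=1,\qquad a_j=-\alpha_j,\qquad p_j=a_{j-1}-a_j\qquad(j\ge1).
\]
The upper bounds use the two assumptions below. The lower bounds do not use Assumption 2.

\begin{assumption}\leavevmode
\begin{itemize}
\item[(i)] $S_D\ne\emptyset$.
\item[(ii)] $A$ is $L$-Lipschitz on $H$.
\item[(iii)] Either $A$ is monotone, or $A$ is quasimonotone and $\|A(\cdot)\|$ is bounded away from zero on each bounded subset of $C$.
\end{itemize}
\end{assumption}

\begin{assumption}
$p_1\ge p_2\ge\dots\ge0$ and $\sum_{j\ge1}|\alpha_j|\le1/2$.
\end{assumption}

The hypotheses of the convergence theorem in \cite{PLA} imply Assumption 1. Indeed, there $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous and positive on $C$, so it has a positive minimum on the intersection of $C$ with any closed ball that meets it.

\begin{algo}\label{alg}\leavevmode

\noindent\textbf{Initialization.} Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0\in H$. Put $\lambda_{-1}=\gamma$ and $x_k=x_0$ for $k<0$. For $k=0,1,\dots$ perform the following steps.

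\noindent\textbf{Step 1.} Compute
\[
w_k=x_k+\sum_{j=1}^k\alpha_j(x_{k+1-j}-x_{k-j}),\qquad y_k=P_C(w_k-\lambda_kAw_k),
\]
where $\lambda_k$ is the first of $\lambda_{k-1},l\lambda_{k-1},l^2\lambda_{k-1},\dots$ for which
\[
\lambda_k\|Aw_k-Ay_k\|\le\mu\|w_k-y_k\|.
\]

\noindent\textbf{Step 2.} Compute $x_{k+1}=y_k-\lambda_k(Ay_k-Aw_k)$.
\end{algo}

The step-size rule is an explicit version of the one in \cite{PLA}: the steps pass the Armijo test and never increase. If $y_k=w_k$, then $y_k\in S$. For the analysis we let the recursion continue in that case too.

\begin{definition}
Fix $L,\gamma,l,\mu$. A \emph{monotone instance} consists of $H$, $C$, a monotone $L$-Lipschitz operator $A$, a point $x_0$ and a number $D>0$ with $\|x_0-x^*\|\le D$ for some $x^*\in S$.

The sequence $\alpha$ is \emph{stable} if $\{x_k\}$ is bounded on every monotone instance. It has \emph{depth at most $m$} if $\alpha_j=0$ for $j>m$. For real $n\ge1$, let $T_\alpha(n)\in\{1,2,\dots,\infty\}$ be the least $T$ such that
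\[
\min_{0\le k<T}\res(y_k)\le LD/n
\]
on every monotone instance, with $T_\alpha(n)=\infty$ if no finite $T$ works.
\end{definition}

\begin{remark}\label{lti}
Algorithm \ref{alg} contains every time-invariant linear scheme built from Tseng steps. Put $r_k=w_k-x_{k+1}$ and define the formal power series
\begin{equation}\label{ah}
a(\zeta)=\sum_{j\ge0}a_j\zeta^j,\qquad h(\zeta)=\sum_{j\ge0}h_j\zeta^j=\frac1{(1-\zeta)a(\zeta)}.
\end{equation}
The definition of $w_k$ is equivalent to $w_k=x_0-\sum_{i=0}^{k-1}h_{k-i}r_i$, and every real sequence $h_1,h_2,\dots$ arises from exactly one $\alpha$. For example, constant $h_1=h_2=\cdots$ gives the relaxed Tseng method.
\end{remark}

\section{Convergence analysis}

We write $X\lesssim Y$ if $X\le KY$ for a constant $K$ depending only on $\mu$, $l$ and $\gamma L$. Put
\[
u_k=w_k-y_k,\qquad e_k=y_k-x_{k+1},\qquad r_k=u_k+e_k,\qquad\nu=\frac{1-\mu^2}4.
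\]

\subsection{Basic estimates}

As in Solodov and Svaiter \cite{SoSv}, we regard a Tseng step as an inexact proximal step.

\begin{lemma}\label{step}
We have $\min\{\gamma,l\mu/L\}\le\lambda_k\le\gamma$. For $N\ge1$, the number of $k_0\ge0$ for which $\lambda_k$ is not constant on $[k_0,k_0+N]$ is $\lesssim N$. Furthermore,
\begin{equation}\label{hpe}
r_k\in\lambda_k(A+N_C)y_k,\qquad\|e_k\|\le\mu\|u_k\|,\qquad\res(y_k)\lesssim L\|r_k\|.
\end{equation}
If $z,v\in H$ and $\kappa\ge0$ satisfy $\langle r_k-v,y_k-z\rangle\ge-\kappa\|v\|\|y_k-z\|^2$ and $4\kappa\|v\|\le\nu$, then
\begin{equation}\label{comp}
(1-4\kappa\|v\|)\|x_{k+1}-z\|^2+\nu\|u_k\|^2\le\|w_k-z-v\|^2+\|v\|^2/\nu.
\end{equation}
\end{lemma}

\begin{proof}
Every step not exceeding $\mu/L$ passes the test. This gives the lower bound on $\lambda_k$ and shows that the step changes $\lesssim1$ times. The inclusion $w_k-\lambda_kAw_k-y_k\in N_C(y_k)$ and the test give \eqref{hpe}. Expanding squares yields
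\begin{equation}\label{ident}
\|x_{k+1}-z\|^2=\|w_k-z-v\|^2-\|u_k-v\|^2+\|e_k\|^2-2\langle r_k-v,y_k-z\rangle.
\end{equation}
To obtain \eqref{comp}, use $\|y_k-z\|^2\le2\|x_{k+1}-z\|^2+2\|u_k\|^2$ and
\[
\|u_k-v\|^2-\|e_k\|^2\ge4\nu\|u_k\|^2-2\|u_k\|\|v\|\ge2\nu\|u_k\|^2-\|v\|^2/\nu.\qedhere
\]
\end{proof}

Under Assumption 2, the point $w_k$ is a mean of past iterates:
\begin{equation}\label{mean}
w_k=\sum_{j\ge1}p_jx_{k+1-j},\qquad\sum_jp_j=1,\qquad\sum_jjp_j=\sum_{j\ge0}a_j\le\frac32.
\end{equation}

\begin{lemma}\label{energy}
Let Assumption 2 hold, let $x^*\in S_D$ and let $\|x_0-x^*\|\le D$. Then $\|x_k-x^*\|\le D$ for all $k$, and $\|x_k-x^*\|$ converges. The quantities
\[
V_k=\sum_jp_j\|x_{k+1}-x_{k+1-j}\|^2,\qquad E_j=\Big(\sum_{k\in\mathbb Z}\|x_k-x_{k-j}\|^2\Big)^{1/2}
\]
satisfy
\[
\sum_k\|r_k\|^2\le\sum_kV_k\lesssim D^2,\qquad jp_jE_j^2\lesssim D^2\quad(j\ge1).
\]
In particular, $\alpha$ is stable.
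\end{lemma}

\begin{proof}
Put $\Gamma_k=\|x_k-x^*\|^2$. Since $\langle r_k,y_k-x^*\rangle\ge0$, identity \eqref{ident} with $v=0$ gives $\Gamma_{k+1}\le\|w_k-x^*\|^2-\nu\|r_k\|^2$. Apply the identity
\[
\sum_jp_j\|x_{k+1-j}-z\|^2=\|w_k-z\|^2+\sum_jp_j\|x_{k+1-j}-w_k\|^2
\]
with $z=x^*$ and with $z=x_{k+1}$. We obtain $V_k\ge\|r_k\|^2$ and
\[
f_k:=\sum_jp_j\Gamma_{k+1-j}-\Gamma_{k+1}\ge\nu V_k.
\]
Hence $\Gamma_k\le D^2$ by induction, and telescoping gives $\sum_kf_k\le D^2\sum_jjp_j\le\frac32D^2$. Also,
\[
\Gamma_{k+1}-\Gamma_k=\sum_j\alpha_j(\Gamma_{k+1-j}-\Gamma_{k-j})-f_k.
\]
Thus $\sum_{k\le N}|\Gamma_{k+1}-\Gamma_k|\le2\sum_kf_k$ for every $N$, and $\Gamma_k$ converges.

Finally, $\sum_jp_jE_j^2=\sum_kV_k$ and $E_j\le E_i+E_{j-i}$. Therefore $jE_j^2\le4\sum_{i\le j}E_i^2$, and the last claim follows because $p_j$ is nonincreasing.
\end{proof}

\subsection{The acceleration estimate}

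We call $(\eps_k)_{k\ge1}$ an \emph{envelope} for $\alpha$ if
\[
\eps_k\ge1/k,\qquad k^2\eps_k\text{ is nondecreasing},\qquad a_{\lfloor1/\eps_k\rfloor}>25/k\ \text{ for }k\ge26.
\]
The next lemma shows that an envelope is a rate of convergence. The flat part of the weights $p_j$ acts as a slowly moving anchor. We compare the iterates with an exact proximal sequence driven by this anchor, and we bound its increments in the manner used for Halpern's iteration in \cite{SS}.

\begin{lemma}\label{local}
There are $k_1\in\mathbb N$ and $c_0>0$, depending only on $\mu$, with the following property. Let Assumption 2 hold and let $(\eps_k)$ be an envelope. Let $C'\subset C$ be a closed convex set containing all $y_k$, with $A+N_{C'}$ $\kappa$-almost monotone. Suppose that $k_0\ge0$, $N\ge2k_1$ and $\rho>0$ satisfy:
\begin{itemize}
\item[(a)] $\lambda_k$ is constant for $k_0\le k\le k_0+N$;
\item[(b)] $\|x_k-x_i\|\le\rho\,(1+(k-i)/N)$ for $k_0\le k\le k_0+N$ and all $i\le k$;
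\item[(c)] $\kappa\rho k\eps_k\le c_0$ for $1\le k\le N$.
\end{itemize}
Then
\[
\frac1N\sum_{N/2<k\le N}\|r_{k_0+k}\|^2\lesssim\rho^2\eps_N^2.
\]
\end{lemma}

\begin{proof}
Shift the indices of the iterates so that $k_0=0$. Let $\lambda$ be the common step and put $M=\lambda(A+N_{C'})$. Then $r_k\in My_k$ for $0\le k\le N$. Set
\[
k_1=\lceil50^3/\nu\rceil,\qquad B=\frac{8k_1}{1-\mu},\qquad c_0=\frac\nu{50B},\qquad\beta_k=B\rho\eps_k.
\]
By (c), $\kappa\beta_k\le\nu/(50k)$ for $k\le N$.

\medskip\noindent\emph{Step 1: splitting the weights.}
For $k\ge k_1$ put $\theta_k=25/k$, and choose $\tau_k>0$ with $\sum_j\min\{p_j,\tau_k\}=\theta_k$. Write
\[
c_{kj}=\min\{p_j,\tau_k\},\qquad q_{kj}=p_j-c_{kj}.
\]
Each $q_{kj}$ is nondecreasing in $k$.

Let $n=\lfloor1/\eps_k\rfloor+1$. If $\tau_k\ge p_n$, then $\theta_k\ge a_{n-1}$, contrary to the definition of an envelope. Hence $\tau_k<p_n$, so $n\tau_k\le\theta_k$ and
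\begin{equation}\label{tau}
\tau_k\le\theta_k\eps_k.
\end{equation}
If $q_{kj}>0$, then $\theta_k\le jp_j+a_j\le\frac2{j+1}\sum_iip_i\le\frac3{j+1}$. Thus
\begin{equation}\label{supp}
q_{kj}>0\quad\Longrightarrow\quad j+1\le k/8.
\end{equation}
Since $(1-t)^{-3}\le1+4t$ on $[0,1/8]$, it follows that
\begin{equation}\label{contr}
\sum_jq_{kj}\Big(\frac k{k-j}\Big)^3\le1-\frac{25}k+\frac6k\le1-\frac4k.
\end{equation}
We shall also use, for $1\le i\le k$,
\begin{equation}\label{slow}
\beta_i\le(k/i)^2\beta_k,\qquad i\beta_i^2\le(k/i)^3k\beta_k^2.
\end{equation}
Both factors are at most $2$ when $i\ge7k/8$.

\medskip\noindent\emph{Step 2: the comparison sequence.}
Put $z_i=x_i$ for $i\le k_1$, and write $\delta_i=x_i-z_i$. For $k_1\le k\le N$ we construct $z_{k+1}$ and $v_k\in Mz_{k+1}$ with
\[
z_{k+1}+v_k=\hat w_k:=w_k-\sum_jq_{kj}\delta_{k+1-j}.
\]
We prove by induction that
\begin{equation}\label{ind}
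\|z_{k+1}-z_k\|\le\beta_k,\qquad\|\delta_{k+1}\|^2\le\frac{25}\nu k\beta_k^2,\qquad\|v_k\|\le5\beta_k.
\end{equation}
The first two bounds are claimed for $k\ge1$, and the third for $k\ge k_1$.

For $k\le k_1$ we have $\beta_k\ge8\rho/(1-\mu)$, while (b) and \eqref{mean} give $\|x_{k+1}-x_k\|\le2\rho$ and $\|r_k\|\le2\rho$. This settles $k<k_1$. For $k=k_1$, apply Lemma \ref{resolvent} with $(z',v')=(y_k,r_k)$ and $w=\hat w_k=w_k$. Here $\Delta=\|e_k\|\le2\rho/(1-\mu)\le\beta_k/4$. We get $\|\delta_{k+1}\|\le3\Delta$, and both $\|z_{k+1}-z_k\|$ and $\|v_k\|$ are at most $2\rho+3\Delta\le\beta_k$.

Now let $k>k_1$, and assume \eqref{ind} for all smaller indices. By \eqref{slow} and the choice of $k_1$,
\begin{equation}\label{del}
\|\delta_{i+1}\|\le\sqrt{50k/\nu}\,\beta_k\le k\beta_k/50\qquad(7k/8\le i<k).
\end{equation}
We have
\begin{align*}
\hat w_k-\hat w_{k-1}={}&\sum_jc_{kj}(x_{k+1-j}-x_{k-j})+\sum_jq_{kj}(z_{k+1-j}-z_{k-j})\\
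&-\sum_j(q_{kj}-q_{k-1,j})\delta_{k-j}.
\end{align*}
Summation by parts turns the first sum into $\sum_j(c_{kj}-c_{k,j+1})(x_k-x_{k-j})$, whose coefficients are nonnegative. By (b) and \eqref{tau}, its norm is at most
\[
\rho(\tau_k+\theta_k/N)\le2\rho\theta_k\eps_k\le\beta_k/k.
\]
By \eqref{contr} and \eqref{slow}, the second sum has norm at most $(1-4/k)\beta_k$. The weights of the third sum are nonnegative and add up to $\theta_{k-1}-\theta_k\le50/k^2$. By \eqref{supp} and \eqref{del}, its norm is at most $\beta_k/k$. Altogether,
\[
\Delta:=\|\hat w_k-\hat w_{k-1}\|\le(1-2/k)\beta_k.
\]
Since $\kappa(\|v_{k-1}\|+7\Delta)\le17\kappa\beta_k\le1/k$, Lemma \ref{resolvent} applies with $(z',v')=(z_k,v_{k-1})$. It provides $z_{k+1}$ and $v_k$, together with the first bound in \eqref{ind}.

Next,
\[
v_k=\sum_jq_{kj}(z_{k+1-j}-z_{k+1})+\sum_jc_{kj}(x_{k+1-j}-x_k)+\theta_k(x_k-z_{k+1}).
\]
The three terms are bounded respectively by
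\[
2\beta_k\sum_jjp_j\le3\beta_k,\qquad\rho\Big(\theta_k+\frac3{2N}\Big)\le\beta_k,\qquad\theta_k(\|\delta_k\|+\beta_k)\le\beta_k.
\]
Thus $\|v_k\|\le5\beta_k$ and $4\kappa\|v_k\|\le\nu/k$. Now \eqref{comp} with $(z,v)=(z_{k+1},v_k)$, and the convexity of $\|\cdot\|^2$, give
\begin{equation}\label{shadow}
\Big(1-\frac1k\Big)\|\delta_{k+1}\|^2+\nu\|u_k\|^2\le\sum_jq_{kj}\|\delta_{k+1-j}\|^2+\frac{25}\nu\beta_k^2.
\end{equation}
By \eqref{contr} and \eqref{slow}, the right side is at most $(1-3/k)\,25k\beta_k^2/\nu$. This completes the induction.

\medskip\noindent\emph{Step 3: summation.}
Let $P=\max_{3N/8\le i\le N}\|\delta_{i+1}\|^2$, so that $P\lesssim N\beta_N^2$. In \eqref{shadow}, replace $q_{kj}$ by the larger number $q_{Nj}$ and sum over $N/2<k\le N$. For $j\le N/8$, telescoping gives $\sum_k(\|\delta_{k+1-j}\|^2-\|\delta_{k+1}\|^2)\le jP$. Hence
\[
\nu\sum_{N/2<k\le N}\|u_k\|^2\le P\sum_jjp_j+\sum_{N/2<k\le N}\Big(\frac Pk+\frac{25}\nu\beta_k^2\Big)\lesssim N\beta_N^2.
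\]
Since $\|r_k\|\le2\|u_k\|$, the lemma follows.
\end{proof}

\subsection{Slow instances}

In this subsection $\alpha$ is an arbitrary stable sequence. As in \cite{GPD}, we test the method on linear operators. Put $U=\max\{4,2/\mu,2/(\gamma L)\}$.

\begin{lemma}\label{rot}
The series $h$ in \eqref{ah} is analytic in the unit disc, with $\re h>-U$ and
\begin{equation}\label{growth}
|U+h(\zeta)|\le(U+1)\frac{1+|\zeta|}{1-|\zeta|}.
\end{equation}
For $\re z\ge U$ define numbers $r_k(z)$ by
\begin{equation}\label{gen}
R_z(\zeta)=\sum_{k\ge0}r_k(z)\zeta^k=\frac1{(1-\zeta)(z+h(\zeta))}.
\end{equation}
For every probability measure $\mathsf m$ on $\{\re z\ge U\}$ there is a linear monotone instance with $C=H$ and $D=1$ on which
\[
\res(y_k)\ge\frac1\gamma\int|r_k(z)|\,d\mathsf m(z)\qquad(k\ge0).
\]
\end{lemma}

\begin{proof}
For $\re z\ge U$, let $\xi=\xi(z)$ be the root of $\xi(1-\xi)=1/(1+z)$ of smaller modulus. The other root has modulus at least $1/2$, so $|\xi|\le2/U$. From $1/\xi=1+z-1/(1-\xi)$ we get $\re\xi>0$.

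Take $H=C=\mathbb C$, regarded as $\mathbb R^2$, with $Ax=\xi x/\gamma$ and $x_0=1$. This is a monotone instance, and $\lambda_k=\gamma$ for all $k$. We have $r_k=\xi(1-\xi)w_k$, and hence $x_{k+1}=zr_k$. The recursion $\sum_{j\ge0}a_j(x_{k+1-j}-x_{k-j})=-r_k$ gives, for $R=\sum r_k\zeta^k$,
\[
a(\zeta)\big((1-\zeta)zR(\zeta)-1\big)=-R(\zeta).
\]
This is \eqref{gen} as an identity of formal series.

By stability, $R_z$ is analytic in the disc. Hence $h$ is meromorphic there and omits the value $-z$, for every $z$ with $\re z\ge U$. Near a pole, $h$ would take all values of large modulus. So $h$ has no pole, and $\re h>-U$. As $h(0)=1$, the Schwarz lemma gives \eqref{growth}.

For the last claim, let $H=L^2(\mathsf m;\mathbb C)$ with its real inner product, let $A$ be multiplication by $\xi(z)/\gamma$, and let $x_0\equiv1$. The step is again constant, and $\gamma Ay_k$ is the function $r_k(\cdot)$.
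\end{proof}

The function $F(s)=U+h(e^{-s})$ has positive real part for $\re s>0$ and is real on $(0,\infty)$. For $i\ge0$ define
\[
g_i=2^{-i}F(2^{-i}),\qquad\eta_i=2^{-i/2}+\sum_{j\ge0}2^{-|i-j|/2}(g_j-g_{j+1}),\qquad n_i=2^i(g_i+\eta_i).
\]
By Lemma \ref{harm}(a), the positive sequence $g_i$ is nonincreasing. By \eqref{growth}, $g_0\lesssim1$. Consequently
\begin{equation}\label{eta}
\sum_i\eta_i\lesssim1,\qquad|g_j-g_i|\le2^{|i-j|/2}\eta_i,\qquad n_i\ge2^{i/2},\qquad n_{i+1}\le3n_i.
\end{equation}
The next lemma shows that $\eta_i$ limits the speed of the method at accuracy $1/n_i$.

\begin{lemma}\label{lower}
There are absolute constants $c>0$ and $i_0$ such that, for each $i\ge i_0$, some probability measure $\mathsf m$ on $\{\re z\ge U\}$ satisfies
\[
\int|r_k(z)|\,d\mathsf m(z)\ge\frac c{n_i}\qquad\text{for all }0\le k\le\frac{c\,n_i}{\eta_i}.
\]
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. Given $J\ge0$ and $0\le k\le2^J$, write $s=2^{-J-1}+\ii\omega$ and put
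\[
I_k(G)=\frac1{2\pi}\int_{-\pi}^\pi\frac{G(s)e^{ks}}{1-e^{-s}}\,d\omega,\qquad[G]_j=2^j\int_{|\omega|\le\pi2^{-j}}|G(s)|\,d\omega.
\]
On this segment, $|e^{ks}|\le e^{1/2}$ and $|1-e^{-s}|\gtrsim|s|$. Therefore
\begin{equation}\label{dyad}
|I_k(G)|\lesssim\sum_{j=0}^J[G]_j.
\end{equation}
Cauchy's coefficient formula gives $I_k(1)=1$ and $r_k(z)=I_k\big(1/(z-U+F)\big)$. By \eqref{eta},
\begin{equation}\label{high}
F(2^{-j})=2^jg_j\le2^{-(i-j)/2}n_i\qquad(0\le j\le i).
\end{equation}

\medskip\noindent\emph{Case 1: $k\le2^i$.}
Take $J=i$ and $z_0=U+K_0n_i$, where $K_0$ is a large constant. Then $K_0n_ir_k(z_0)=1-I_k(G)$, where
\[
G=\frac F{K_0n_i+F},\qquad|G|\le\min\Big\{1,\frac{|F|}{K_0n_i}\Big\}.
\]
Lemma \ref{harm}(b), \eqref{dyad} and \eqref{high} give $|I_k(G)|\lesssim K_0^{-1/2}$. Fixing $K_0$ large enough, we obtain
\begin{equation}\label{short}
|r_k(z_0)|\ge\frac1{2K_0n_i}.
\end{equation}

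\medskip\noindent\emph{Case 2: $2^i<k\le\delta2^ig_i/\eta_i$,} where $\delta\le1/4$ is a small constant.
Choose $J$ with $2^{J-1}<k\le2^J$, and put
\[
\sigma=2^{-i},\qquad\bar n=F(\sigma),\qquad t=k\sigma>1,\qquad F_0(s)=\bar n\sigma/s.
\]
Then $t\eta_i\le\delta g_i$, $2^{J-i}\le2t$ and $n_i/2\le\bar n\le n_i$. We compare $F$ with $F_0$ through the test function
\[
\Phi(v)=\frac{v^2}{(1+v)^4}\,e^{-(t-1)v}\qquad(\re v\ge0).
\]
Let $G=\Phi(\bar n/F)-\Phi(\bar n/F_0)$. We bound $[G]_j$ in two ways.

First, $|\Phi(v)|\le\min\{1,|v|,1/|v|\}$. For $j\le i$, both $F/\bar n$ and $F_0/\bar n$ are at most $2\cdot2^{-(i-j)/2}$ at the point $2^{-j}$, by \eqref{high}. For $i<j\le J$, \eqref{eta} gives $g_j\ge g_i-2t\eta_i\ge g_i/2$, so both $\bar n/F$ and $\bar n/F_0$ are at most $2\cdot2^{i-j}$ at $2^{-j}$. Lemma \ref{harm}(b) yields
\begin{equation}\label{far}
[G]_j\lesssim2^{-|i-j|/4}\qquad(0\le j\le J).
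\end{equation}

Second, consider
\[
\varphi=\frac{F-\bar n}{F+\bar n},\qquad\varphi_0=\frac{F_0-\bar n}{F_0+\bar n}=\frac{\sigma-s}{\sigma+s}.
\]
By the Schwarz lemma, $\varphi=\varphi_0\psi$, where $\psi$ is analytic, $|\psi|\le1$, and $\psi$ is real on $(0,\infty)$. Direct substitution gives
\[
1-\psi(\sigma/2)=\frac{4(g_i-g_{i+1})}{g_i+2g_{i+1}}\le\frac{4\eta_i}{g_i}.
\]
Lemma \ref{harm}(a), applied to $1-\psi$, then gives $t(1-\psi(2^{-j}))\le8\delta2^{|i-j|}$. On the unit disc, the function
\[
w\mapsto\Phi\Big(\frac{1-w}{1+w}\Big)=\frac{(1-w^2)^2}{16}\exp\Big(-(t-1)\frac{1-w}{1+w}\Big)
\]
is bounded by $1/4$, and its derivative is bounded by $t/2$. Hence $|G|\le\min\{1,t|1-\psi|\}$, and Lemma \ref{harm}(b) yields
\begin{equation}\label{near}
[G]_j\lesssim\delta^{1/2}2^{|i-j|/2}\qquad(0\le j\le J).
\end{equation}
The geometric mean of \eqref{far} and \eqref{near}, with weights $3/4$ and $1/4$, is $\delta^{1/8}2^{-|i-j|/16}$. By \eqref{dyad}, $|I_k(G)|\lesssim\delta^{1/8}$.

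The term containing $F_0$ can be computed. With $v=s/\sigma$ we have $0<\re v\le1/4$ and $\Phi(\bar n/F_0)e^{ks}=v^2e^v/(1+v)^4$. Moreover, $1/(1-e^{-s})=1/s+O(1)$ on the segment. Extending the integral to the whole vertical line and taking the residue at $v=-1$, we get
\[
I_k\big(\Phi(\bar n/F_0)\big)=\frac1{2\pi\ii}\int\frac{ve^v}{(1+v)^4}\,dv+O(\sigma)=\frac1{3e}+O(\sigma).
\]
We may therefore fix $\delta$ and $i_0$ so that $|I_k(\Phi(\bar n/F))|\ge1/10$ for $i\ge i_0$.

The function $w\mapsto\Phi(\bar n/w)$ is analytic for $\re w>0$, continuous up to the boundary, and bounded by $\bar n^2/|\bar n+w|^2$. Cauchy's formula gives
\[
\Phi(\bar n/F)=\frac1{2\pi}\int_{\mathbb R}\frac{\Phi(\ii\bar n/u)}{\ii u+F}\,du.
\]
Applying $I_k$ and Fubini's theorem, we conclude that
\begin{equation}\label{long}
\frac1{10}\le\frac{\bar n}2\int_{\mathbb R}|r_k(U+\ii u)|\,\frac{\bar n\,du}{\pi(\bar n^2+u^2)}.
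\end{equation}

\medskip
Let $\mathsf m$ be the average of the point mass at $z_0$ and the Cauchy distribution on $U+\ii\mathbb R$ that appears in \eqref{long}. It does not depend on $k$. By \eqref{short} and \eqref{long}, $\int|r_k|\,d\mathsf m\gtrsim1/n_i$ for all $k\le\max\{2^i,\delta2^ig_i/\eta_i\}$. This maximum is at least $\delta n_i/(2\eta_i)$.
\end{proof}

\subsection{Main theorems}

\begin{theorem}\label{main}\leavevmode
\begin{itemize}
\item[(a)] Every stable real sequence $\alpha$ satisfies
\[
\sum_{n=1}^\infty\frac1{T_\alpha(n)}\lesssim1.
\]
\item[(b)] Let $\Lambda:\mathbb N\to(0,\infty)$ be nondecreasing, with $\sum_n1/\Lambda(n)<\infty$. Then there is a sequence $\alpha$, depending only on $\Lambda$ and satisfying Assumption 2, such that $T_\alpha(n)=O(\Lambda(n))$.
\end{itemize}
Thus, for nondecreasing $\Lambda$, a stable sequence with $T_\alpha=O(\Lambda)$ exists if and only if $\sum_n1/\Lambda(n)<\infty$.
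\end{theorem}

\begin{proof}
(a) By Lemmas \ref{rot} and \ref{lower}, there is $K$ with $1\le K\lesssim1$ such that $T_\alpha(Kn_i)\gtrsim n_i/\eta_i$ for $i\ge i_0$. Assign to each integer $n\ge Kn_{i_0}$ the largest $i\ge i_0$ with $Kn_i\le n$. By \eqref{eta}, this index exists and $n<3Kn_i$. So at most $3Kn_i$ integers are assigned to $i$. Since $T_\alpha\ge1$ is nondecreasing,
\[
\sum_n\frac1{T_\alpha(n)}\lesssim n_{i_0}+\sum_{i\ge i_0}\eta_i\lesssim1.
\]

(b) By condensation, $\sum_i2^i/\Lambda(2^i)<\infty$. For $t>0$ define
\[
\chi(t)=t^{-1/2}(1+t)^{-3/2},\qquad f(t)=c\sum_{i\ge0}\frac{\chi(2^{-i}t)}{\Lambda(2^i)},
\]
with $c>0$ chosen so that $\int_0^\infty f=1/2$. Like $\chi$, the function $f$ is convex and decreases from $\infty$ to $0$; moreover $\sqrt t\,f(t)$ is nonincreasing and $t^2f(t)$ is nondecreasing. The term with $2^i\le n<2^{i+1}$ shows that $f(n)\ge c\chi(2)/\Lambda(n)$.

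Put $\alpha_j=-f(j)$. Then $\sum|\alpha_j|\le1/2$ and $p_1\ge1/2\ge p_2$. The remaining inequalities of Assumption 2 follow from convexity.

Define $t_k$ by $f(t_k)=26/k$. We check that $\eps_k=1/t_k$ is an envelope. The bound $tf(t)\le1/2$ gives $t_k\le k$. Since $\sqrt{t_k}f(t_k)$ is nonincreasing, $k^2\eps_k$ is nondecreasing. Finally, $a_{\lfloor t_k\rfloor}\ge\min\{1,26/k\}$.

Consider a monotone instance and $N\ge2k_1$. By Lemmas \ref{step} and \ref{energy}, Lemma \ref{local} applies with $C'=C$, $\kappa=0$, $\rho=2D$ and some $k_0\lesssim N$. Hence there is $K$ with $1\le K\lesssim1$ such that
\begin{equation}\label{rate}
\min_{k<KN}\res(y_k)\le KLD\eps_N.
\end{equation}
Take $N=\max\{2k_1,\lceil26/f(Kn)\rceil\}$. Then $t_N\ge Kn$, so $T_\alpha(n)\le KN$. Since $f(Kn)\ge f(n)/K^2$, this is $O(\Lambda(n))$.
\end{proof}

\begin{theorem}\label{depth}
Let $m\ge1$.
\begin{itemize}
\item[(a)] Every stable $\alpha$ of depth at most $m$ satisfies $\liminf_{n\to\infty}T_\alpha(n)/n^2\gtrsim1/m$.
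\item[(b)] The sequence with $\alpha_j=-\frac{m+1-j}{m(m+1)}$ for $j\le m$, and $\alpha_j=0$ for $j>m$, satisfies Assumption 2 and
\[
T_\alpha(n)\lesssim\frac{n^2}m+m\ln(m+1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Now $a$ is a polynomial of degree at most $m$. Put $b=1/h=(1-\zeta)a$. By \eqref{growth}, $b$ has no zeros in the open disc, its zeros on the unit circle are simple, and $0<1/a(1)\le2(U+1)$. Each zero $\zeta'$ of $a$ satisfies $\re\frac1{1-\zeta'}\le\frac12$, so $a'(1)/a(1)\le m/2$. Hence, as $s\to0$,
\begin{equation}\label{exp}
h(e^{-s})=\frac1{a(1)s}+h_*+O(s),\qquad h_*=\frac1{a(1)}\Big(\frac12+\frac{a'(1)}{a(1)}\Big)\lesssim m.
\end{equation}

Let $z=U+\ii u$ with $u\to+\infty$, and note that $zR_z=a/(b+1/z)$. Fix $\varrho>1$ such that $b$ has no zero with $1<|\zeta|\le\varrho$. For large $u$, the poles of $zR_z$ in $|\zeta|<\varrho$ are simple and approach the zeros of $b$ on the circle. By stability they have modulus at least $1$. The residue $a/b'$ tends to $-1$ at the pole $\zeta_u$ near $1$, and to $0$ at the other poles. On $|\zeta|=\varrho$, the function $zR_z$ tends uniformly to $1/(1-\zeta)$, whose integral against $\zeta^{-k-1}d\zeta$ is zero. By the residue theorem,
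\[
zr_k(z)=\zeta_u^{-k-1}+o(1)\qquad\text{uniformly in }k\ge0.
\]
Solving $h(\zeta_u)=-z$ with \eqref{exp} gives, for large $u$ and some $K\lesssim1$,
\[
\ln|\zeta_u|=\frac{U+h_*+o(1)}{a(1)u^2}\le\frac{Km}{u^2}.
\]
Thus $|r_k(z)|\ge1/(2u)$ whenever $k+1\le u^2/(2Km)$. Take $u=n/(3\gamma L)$ and apply Lemma \ref{rot} to the point mass at $z$.

(b) Here $p_1=\frac m{m+1}$, $p_2=\dots=p_{m+1}=\frac1{m(m+1)}$ and $\sum|\alpha_j|=1/2$, so Assumption 2 holds. If $m<2/\nu$, the bound follows from $\sum\|r_k\|^2\lesssim D^2$. Assume $m\ge2/\nu$ and put $\theta=1/m$. Then $w_k=(1-\theta)x_k+\theta\bar x_k$, where $\bar x_k$ is the mean of $x_{k-m},\dots,x_k$. Lemma \ref{energy} gives
\begin{equation}\label{anchor}
\begin{gathered}
\sum_k\|\bar x_k-\bar x_{k-1}\|^2=\frac{E_{m+1}^2}{(m+1)^2}\lesssim\frac{D^2}m,\\
\theta^2\sum_k\|\bar x_k-x_{k+1}\|^2\le\frac1m\sum_kV_k\lesssim\frac{D^2}m.
\end{gathered}
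\end{equation}

Let $k_2=\lceil m\ln m\rceil$ and $N\ge1$. By Lemma \ref{step}, the step has a constant value $\lambda$ on some interval $[k_0,k_0+k_2+N]$ with $k_0\lesssim k_2+N$. We work on this interval. With $M=\lambda(A+N_C)$, define
\[
z_{k_0}=(I+mM)^{-1}\bar x_{k_0},\qquad z_{k+1}+v_k=(1-\theta)z_k+\theta\bar x_k,\quad v_k\in Mz_{k+1},
\]
and $\delta_k=x_k-z_k$. Then $z_{k_0+1}=z_{k_0}$. Since resolvents are nonexpansive, $\|\delta_{k_0}\|\le2D$ and, for $k>k_0$,
\[
\|z_{k+1}-z_k\|^2\le(1-\theta)\|z_k-z_{k-1}\|^2+\theta\|\bar x_k-\bar x_{k-1}\|^2.
\]
By \eqref{anchor}, $\sum\|z_{k+1}-z_k\|^2\lesssim D^2/m$. The identity
\[
v_k=(1-\theta)(z_k-z_{k+1})+\theta(\bar x_k-x_{k+1})+\theta\delta_{k+1}
\]
now gives $\|v_k\|^2/\nu\le f_k+\theta\|\delta_{k+1}\|^2$, where $f_k\ge0$ and $\sum f_k\lesssim D^2/m$. With $P_k=(1-\theta)\|\delta_k\|^2$, inequality \eqref{comp} becomes
\[
P_{k+1}+\nu\|u_k\|^2\le(1-\theta)P_k+f_k.
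\]
Hence $P_{k_0+k_2}\lesssim D^2/m$. Summing over the next $N$ indices, we find one with $\|r_k\|^2\lesssim D^2/(mN)$. It remains to take $N$ of order $\lceil n^2/m\rceil$.
\end{proof}

\begin{theorem}\label{quasi}
Under Assumptions 1 and 2, the sequence $\{x_k\}$ generated by Algorithm \ref{alg} converges weakly to a point of $S_D\subset S$. The coefficients
\[
\alpha_j=-\frac1{(j+8)\ln^2(j+8)}
\]
satisfy Assumption 2. With them, as $\eps\to0$, an iterate with $\res(y_k)\le\eps$ is found within
\begin{itemize}
\item[(a)] $O(\eps^{-1}\ln^2(1/\eps))$ iterations in the monotone case;
\item[(b)] $O(\eps^{-1}\ln^8(1/\eps))$ iterations in the quasimonotone case.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $x^*\in S_D$ and $D>0$ with $\|x_0-x^*\|\le D$.

\medskip\noindent\emph{Weak convergence.}
By Lemma \ref{energy}, $r_k\to0$, and hence $y_k-x_{k+1}\to0$. So $\{y_k\}$ is bounded, and every weak cluster point $\bar y$ of $\{x_k\}$ is the weak limit of a subsequence $y_{k_i}\in C$.

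Suppose that $\langle Az,\bar y-z\rangle>0$ for some $z\in C$. Then $\liminf_i\langle Ay_{k_i},y_{k_i}-z\rangle>0$, either by monotonicity or by \eqref{ratio} on a bounded part of $C$. This contradicts
\[
\lambda_k\langle Ay_k,y_k-z\rangle\le\langle r_k,y_k-z\rangle\to0.
\]
Hence $\bar y\in S_D$, and Lemmas \ref{energy} and \ref{opial} give weak convergence.

\medskip\noindent\emph{The coefficients.}
The function $1/(t\ln^2t)$ is convex for $t>1$, and its integral over $[8,\infty)$ is $1/\ln8<1/2$. So Assumption 2 holds. Also $p_j\ge(j+8)^{-2}\ln^{-2}(j+8)$, and Lemma \ref{energy} gives
\begin{equation}\label{Ej}
E_j\lesssim D\sqrt j\,\ln(j+8).
\end{equation}
The sequence $\eps_k=300\ln^2(k+8)/k$ is an envelope. Indeed, if $j=\lfloor1/\eps_k\rfloor\ge1$, then $1/a_j\le9j\ln^2(k+8)\le9k/300$. Part (a) now follows from \eqref{rate}, whose proof applies to any envelope.

\medskip\noindent\emph{Proof of (b).}
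Let $C'$ be the intersection of $C$ with a closed ball containing all $y_k$. By Lemma \ref{almost}, $A+N_{C'}$ is $\kappa$-almost monotone for some $\kappa\ge1/D$. To apply Lemma \ref{local}, we need an interval on which the iterates move little.

Put $W_b(k)=\max_{0\le i\le2^b}\|x_{k+i}-x_k\|$. The binary expansion of $i$, as in the Rademacher--Menshov inequality, gives
\[
W_b(k)\le\sum_{d=0}^b\Big(\sum_{0\le t<2^{b-d}}\|x_{k+(t+1)2^d}-x_{k+t2^d}\|^2\Big)^{1/2}.
\]
By \eqref{Ej}, for $b\ge1$,
\[
\|W_b\|_{\ell^2(\mathbb Z)}\le\sum_{d=0}^b2^{(b-d)/2}E_{2^d}\lesssim D\,2^{b/2}b^2.
\]
Let $N=2^b\ge2k_1$, and define
\[
\rho(k_0)=\sum_{d\ge0}2^{1-d}\,W_{b+d+2}(k_0-2^{d+1}N).
\]
The triangle inequality in $\ell^2$ gives $\sum_{k_0}\rho(k_0)^2\lesssim D^2N\ln^4N$.

Let $k_0\le k\le k_0+N$ and $i\le k$, and choose $d$ with $2^d\le1+(k-i)/N<2^{d+1}$. Both $i$ and $k$ lie within $2^{d+1}N$ of $k_0$, so $\|x_k-x_i\|\le2^d\rho(k_0)$. Thus condition (b) of Lemma \ref{local} holds whenever $\rho(k_0)\le\rho$.

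Take $\rho=c_0/(300\kappa\ln^2(N+8))$, so that condition (c) holds. The number of $k_0$ with $\rho(k_0)>\rho$ is $\lesssim(\kappa D)^2N\ln^8N$. The number of $k_0$ violating condition (a) is $\lesssim N$. Lemma \ref{local} therefore yields an index $k$ with
\[
k\lesssim(\kappa D)^2N\ln^8N,\qquad\res(y_k)\lesssim L\rho\eps_N\lesssim\frac L{\kappa N}.
\]
Choosing $N$ of order $L/(\kappa\eps)$ completes the proof.
\end{proof}

\begin{remark}
The lower bounds also hold within the class treated in \cite{PLA}. Replace an instance of Lemma \ref{rot} by the operator $(x,t)\mapsto(Ax,1)$ on $H\times\mathbb R$, with feasible set $H\times\{0\}$. The iterates and residuals are unchanged. The new operator is monotone, and its norm is weakly lower semicontinuous and at least $1$. On these instances every stable two-step choice needs order $\eps^{-2}$ iterations in the worst case, while the bounds of Theorem \ref{quasi} hold uniformly.
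\end{remark}

\section{Conclusions}

One summability condition describes all the complexities that stable fixed inertia can give Tseng's method on monotone variational inequalities. A finite number $m$ of terms leaves the order $\eps^{-2}$ unchanged and gains at best a factor of order $m$. Unbounded depth with small negative coefficients gives $\eps^{-1}\ln^{1+\delta}(1/\eps)$ but not $\eps^{-1}\ln(1/\eps)$. Up to logarithms, the same acceleration holds for quasimonotone operators whose norm is bounded away from zero on bounded subsets of the feasible set.

These bounds concern the best iterate and count Tseng steps. The method of unbounded depth stores all past iterates, and the constants have not been optimized. We do not claim that the exponent $8$ in the quasimonotone case is sharp.

\end{document}
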